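# Over-relaxed (A, η, m)-proximal point algorithms with errors: a counterexample, a corrected theorem and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main convergence theorem of Lan (J. Inequal. Appl. 2013:97, 2013) is false as stated: we give a divergent example on the real line. We then prove a corrected theorem by completing one square. It assumes that a solution exists, that the cocoercivity inequality actually used in Lan's argument holds with a constant $\gamma>1$, and that the relaxation parameters have limit superior $\alpha\in(0,2)$. It yields strong convergence under summable errors. If the relaxation parameters converge and the additive errors vanish, convergence is linear with rate $\max\{\alpha-1,\,1-\alpha+\alpha/\gamma\}$. This is at most Lan's rate whenever Lan's parameter conditions and the sign condition $\alpha\ge2\gamma(\alpha-1)$ hold. For the cocoercivity inequality as originally printed, we give a sharp replacement for the parameter conditions in the range $\alpha>1$.

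**MSC:** 47H05; 49J40

**Keywords:** $(A,\eta,m)$-monotonicity; over-relaxed proximal point algorithm; cocoercivity; counterexample; linear convergence

## 1 Introduction

In 2013, Lan [1] corrected results of Verma [2] and proposed an over-relaxed proximal point algorithm with errors for the inclusion

$$0\in M(x), \tag{1.1}$$

where $M$ is an $(A,\eta,m)$-monotone operator on a real Hilbert space. The algorithm relaxes the map $(A+\rho M)^{-1}\circ A$, and the main theorem [1, Theorem 4.1] asserts linear convergence at an explicit rate.

**Example 1.1** Let $f$ be proper, lower semicontinuous and convex, and take $M=\partial f$, $A=I$, $\eta(x,y)=x-y$. Then (1.1) describes the minimizers of $f$, and the map above is the proximal map of $\rho f$.

For $A=I$ and maximal monotone $M$, the inexact method goes back to Rockafellar [3] and its over-relaxation to Eckstein and Bertsekas [4]. Optimal linear rates, when $M^{-1}$ is Lipschitz continuous at $0$, are given in [5, 6]. For general $A$ the map is now called a warped resolvent [7], and linear convergence of its unrelaxed iteration is studied in [8]. Other work on over-relaxed schemes includes [9–11].

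Our aim was a simpler proof of [1, Theorem 4.1] at full strength. **No such proof exists, because the statement is false** (Example 3.1). We are not aware of an earlier correction. We prove the following instead.

- Theorem 4.1 replaces the printed cocoercivity inequality by the one that the argument in [1] uses. Its proof needs no Lipschitz estimate for the resolvent, and the constants of $A$, $\eta$ and $M$ do not enter.
- Corollary 4.1 recovers the conclusion and rate of [1] after four amendments. Section 3 shows that none of the four can simply be omitted.
- Theorem 4.2 keeps the printed inequality and changes the parameter conditions and the rate. Both are sharp for $\alpha>1$. Linear convergence again needs conditions on the relaxation parameters and the errors.

The tools are known. Viewing cocoercivity as membership of a ball appears in [4] and is developed by Ryu, Hannah and Yin [12], who also use complex multipliers to prove sharpness. Tight contraction factors for relaxations of cocoercive operators are closely related to our one-step estimate (4.2), for which we claim no novelty; see in particular [13, Proposition 5]. The treatment of the relative error follows [3]. All proofs are given in full.

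## 2 Preliminaries

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert space and $r,s,\tau,m$ are positive constants.

**Definition 2.1** Let $A:\mathcal H\to\mathcal H$ and $\eta:\mathcal H\times\mathcal H\to\mathcal H$. With each inequality required for all $x,y\in\mathcal H$, we call

1. $A$ *$r$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge r\|x-y\|^2$;
2. $A$ *$r$-strongly $\eta$-monotone* if $\langle Ax-Ay,\eta(x,y)\rangle\ge r\|x-y\|^2$;
3. $A$ *$s$-Lipschitz* if $\|Ax-Ay\|\le s\|x-y\|$;
4. $\eta$ *$\tau$-Lipschitz* if $\|\eta(x,y)\|\le\tau\|x-y\|$.

**Definition 2.2** Let $A$ be $r$-strongly $\eta$-monotone. An operator $M:\mathcal H\to2^{\mathcal H}$ is *$(A,\eta,m)$-monotone* if $A+\lambda M$ is onto for every $\lambda>0$ and

$$\langle u-v,\eta(x,y)\rangle\ge-m\|x-y\|^2\qquad\text{whenever }u\in M(x),\ v\in M(y).$$

As in [1], we make the following **standing assumptions**: $A$ and $\eta$ have properties 1–4, $M$ is $(A,\eta,m)$-monotone, $0<\rho_n\uparrow\rho<r/m$, and $x^*$ is a solution of (1.1). The Cauchy–Schwarz inequality gives

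$$r\le s,\qquad r\le s\tau. \tag{2.1}$$

**Lemma 2.1** *The map $T_n=(A+\rho_nM)^{-1}\circ A$ is everywhere defined and single-valued, and $T_nx^*=x^*$.*

*Proof* It is everywhere defined because $A+\rho_nM$ is onto. If $z$ lies in both $(A+\rho_nM)(p)$ and $(A+\rho_nM)(p')$, then

$$0=\langle z-z,\eta(p,p')\rangle\ge(r-\rho_nm)\|p-p'\|^2,$$

so $p=p'$. Finally, $Ax^*\in(A+\rho_nM)(x^*)$. ∎

**Lemma 2.2** *Let $\gamma>0$ and $\langle w,v\rangle\ge\gamma\|v\|^2$. Then $\|v\|\le\|w\|/\gamma$, and for all $u\in\mathcal H$ and $t\ge0$,*

$$\|(1-t)u+tv\|\le\Big\|(1-t)u+\frac{t}{2\gamma}w\Big\|+\frac{t}{2\gamma}\|w\|.$$

*Proof* On completing the square, the hypothesis reads $\|v-\frac{w}{2\gamma}\|\le\frac{\|w\|}{2\gamma}$. Both claims follow from the triangle inequality. ∎

A sequence $\{x_n\}$ converges *linearly with rate* $\theta<1$ to $x^*$ if $\|x_{n+1}-x^*\|\le(\theta+o(1))\|x_n-x^*\|$. It converges *R-linearly*, a weaker property, if $\limsup\|x_n-x^*\|^{1/n}<1$.

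## 3 Remarks and algorithm frameworks

We first recall the algorithm and the claim of [1]. The stopping test is omitted, since we study the infinite sequence.

**Algorithm 3.1** Fix $x_0\in\mathcal H$, numbers $\alpha_n,\delta_n\ge0$ and vectors $e_n$ with $\sum\delta_n<\infty$ and $\sum\|e_n\|<\infty$. For $n\ge0$, choose $y_n$ and define $x_{n+1}$ so that

$$\|y_n-T_nx_n\|\le\delta_n\|y_n-x_n\|,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n+e_n. \tag{3.1}$$

From now on $\{x_n\}$ is generated by this algorithm. For a constant $\gamma>0$ we write

$$\alpha=\limsup_{n\to\infty}\alpha_n,\qquad \beta=\alpha-2\gamma(\alpha-1),\qquad k=\frac{\tau}{r-\rho m},\qquad q=sk.$$

**Theorem L** (claimed in [1, Theorem 4.1]) *Suppose that, for all $n$,*

$$\langle Ax_n-Ax^*,\,T_nx_n-x^*\rangle\ge\gamma\|T_nx_n-x^*\|^2, \tag{3.2}$$

*and that*

$$\alpha>1,\qquad\gamma>\tfrac12,\qquad k<1,\qquad\alpha+q^2\beta<2. \tag{3.3}$$

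*Then $\{x_n\}$ converges linearly to $x^*$ with rate $\vartheta=\sqrt{(\alpha-1)^2+\alpha\beta q^2}$.*

Here we have used $T_nx^*=x^*$ and expanded the expression for $\vartheta$ printed in [1].

**Example 3.1 (Theorem L is false)** Take

$$\mathcal H=\mathbb R,\qquad Ax=3x,\qquad\eta(x,y)=x-y,\qquad M(x)=-\arctan x,$$

with $r=s=3$, $\tau=m=1$ and any $0<\rho_n\uparrow\rho=1$. For every $\lambda>0$, the function $3x-\lambda\arctan x$ is continuous and unbounded in both directions, hence onto. The standing assumptions hold, and $x^*=0$ is the only solution.

Let $\gamma=2$ and $\alpha_n\equiv\frac54$. Then

$$k=\tfrac12,\qquad q=\tfrac32,\qquad\beta=\tfrac14,\qquad\alpha+q^2\beta=\tfrac{29}{16}<2,\qquad\vartheta=\tfrac78,$$

so (3.3) holds. For $x>0$, the point $p=T_nx$ solves $3p-\rho_n\arctan p=3x$. Hence $p>0$ and $2p<3x<3p$. In particular $3xp\ge2p^2$, which is (3.2).

Now start from $x_0=1$ with $\delta_n=0$ and $e_n=0$. By induction $T_nx_n>x_n\ge1$, and

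$$x_{n+1}=x_n+\tfrac5{12}\rho_n\arctan(T_nx_n)\ge x_n+\tfrac{5\pi}{48}\rho_0 .$$

Thus $x_n\to+\infty$. Since $r>1$ and $\rho<(r-1)/m$, the example also refutes [1, Theorem 4.2].

**Remark 3.1** The proof in [1] estimates the term $\langle x_n-x^*,T_nx_n-x^*\rangle$ by means of (3.2), although (3.2) concerns a different inner product. What that step requires is

$$\langle x_n-x^*,\,T_nx_n-x^*\rangle\ge\gamma\|T_nx_n-x^*\|^2\qquad\text{for all }n. \tag{3.4}$$

**Remark 3.2** Replacing (3.2) by (3.4) is not enough. Keep $\mathcal H$, $A$, $\eta$, $m$ and $\rho_n$ from Example 3.1, but let $M$ be the normal cone operator of $\{0\}$, that is, $M(0)=\mathcal H$ and $M(x)=\emptyset$ otherwise. Then $T_n=0$, so (3.2) and (3.4) hold for every $\gamma$. With $\delta_n=0$ and $x_0=1$, the iteration is $x_{n+1}=(1-\alpha_n)x_n+e_n$. Condition (3.3) holds in each of the following cases.

(a) *The sign of $\beta$ matters.* Let $\alpha_n\equiv2$, $\gamma=\frac{13}{12}$ and $e_n=0$. Then $\beta=-\frac16$ and $\vartheta=\frac12$, but $x_n=(-1)^n$.

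(b) *A limit superior does not give a rate.* Let $\gamma=2$ and $e_n=0$. Let $\alpha_n=\frac54$ when $n$ is a perfect square and $\alpha_n=0$ otherwise. Then $|x_n|=4^{-\lceil\sqrt n\rceil}$, which does not converge R-linearly.

(c) *Summable errors do not give a rate.* Let $\gamma=2$, $\alpha_n\equiv\frac54$ and $e_n=(n+2)^{-2}+\frac14(n+1)^{-2}$. Then $x_n=(n+1)^{-2}$, which does not converge R-linearly.

**Remark 3.3** By (2.1), $q\ge r/(r-\rho m)>1$. The sample constants $r=0.5$, $s=0.6048$, $\tau=0.025$ of [1, Remark 4.1] violate (2.1), so no operator $A$ realizes them.

## 4 Convergence analysis

The standing assumptions remain in force. Put

$$d_n=\|x_n-x^*\|,\qquad R=\limsup_{n\to\infty}d_n^{1/n},\qquad E=\limsup_{n\to\infty}\|e_n\|^{1/n}.$$

**Theorem 4.1** *Suppose that (3.4) holds with $\gamma>1$, and that $0<\alpha<2$. Let*

$$\kappa(t)=\max\{t-1,\ 1-t+t/\gamma\}.$$

*Then $\kappa(\alpha)<1$, and the following hold.*

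(i) *$x_n\to x^*$ strongly.*

(ii) *If $\alpha_n\to\alpha$, then*

$$d_{n+1}\le(\kappa(\alpha)+o(1))\,d_n+\|e_n\|\qquad\text{and}\qquad E\le R\le\max\{\kappa(\alpha),E\}. \tag{4.1}$$

*In that case convergence is linear with rate $\kappa(\alpha)$ when $e_n\equiv0$, and it is R-linear if and only if $E<1$.*

*Proof* The function $\kappa$ is continuous, at most $1$ on $[0,2]$, and less than $1$ on $(0,2)$. Write $p_n=T_nx_n$. Lemma 2.2 with $u=w=x_n-x^*$ and $v=p_n-x^*$ gives $\|p_n-x^*\|\le d_n$ and

$$\|(1-\alpha_n)x_n+\alpha_np_n-x^*\|\le\Big(\Big|1-\alpha_n+\frac{\alpha_n}{2\gamma}\Big|+\frac{\alpha_n}{2\gamma}\Big)d_n=\kappa(\alpha_n)d_n. \tag{4.2}$$

Discard finitely many indices, so that $\alpha_n\le2$ and $\delta_n\le\frac12$. By (3.1), $\|y_n-p_n\|\le\delta_n(\|y_n-p_n\|+2d_n)$, whence $\|y_n-p_n\|\le4\delta_nd_n$. Together with (4.2), this gives

$$\|x_{n+1}-e_n-x^*\|\le c_nd_n,\qquad c_n=\kappa(\alpha_n)+8\delta_n. \tag{4.3}$$

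In particular, $d_{n+1}\le c_nd_n+\|e_n\|$.

(i) Since $c_n\le1+8\delta_n$, every finite product of $c_n$ with distinct indices is at most $P=\exp(8\sum\delta_n)$. Iterating the last inequality gives

$$d_n\le c_N\cdots c_{n-1}\,d_N+P\sum_{j\ge N}\|e_j\|\qquad(n>N).$$

A subsequence of $\{c_n\}$ tends to $\kappa(\alpha)<1$, so the first term tends to $0$ as $n\to\infty$. Letting $N\to\infty$ proves (i).

(ii) Now $c_n\to\kappa(\alpha)$, which proves the first inequality of (4.1). Let $\theta>\max\{\kappa(\alpha),E\}$. For large $n$ we have $d_{n+1}\le\theta d_n+\theta^{n+1}$, so $d_n=O(n\theta^n)$ and $R\le\theta$. Finally, (4.3) gives $\|e_n\|\le d_{n+1}+c_nd_n$, so $E\le R$. ∎

The conclusion of Theorem L follows once the four obstacles of Section 3 are removed.

**Corollary 4.1 (Theorem L, corrected)** *Assume (3.3), assume (3.4) in place of (3.2), and let $\beta\ge0$. Then $x_n\to x^*$. If also $\alpha_n\to\alpha$, then (4.1) holds with*

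$$\kappa(\alpha)\le\vartheta<1,$$

*and $\kappa(\alpha)<\vartheta$ when $\beta>0$. In that case convergence is linear with rate $\vartheta$ when $e_n\equiv0$, and $R\le\vartheta$ whenever $E\le\vartheta$.*

*Proof* Since $q>1$ by Remark 3.3, we have $\alpha+\beta\le\alpha+q^2\beta<2$. Hence $\alpha<2$. The identity $\alpha+\beta-2=2(\alpha-1)(1-\gamma)$ shows that $\gamma>1$, so Theorem 4.1 applies. Moreover,

$$(\alpha-1)^2\le(\alpha-1)^2+\frac{\alpha\beta}{\gamma^2}=\Big(1-\alpha+\frac\alpha\gamma\Big)^2\le(\alpha-1)^2+\alpha\beta q^2=\vartheta^2,$$

and the second inequality is strict when $\beta>0$. Finally, $\vartheta^2=1-\alpha(2-\alpha-q^2\beta)<1$. ∎

Taking $\eta(x,y)=x-y$ and $\tau=1$ gives the corresponding correction of [1, Theorem 4.2].

**Remark 4.1** The remaining case $\beta<0$ of (3.3) is also settled under (3.4). If $\alpha<2$, then $\gamma>\alpha/(2\alpha-2)>1$, and Theorem 4.1 applies with $\kappa(\alpha)=\alpha-1$. For the operator $M$ of Remark 3.2, the exact iteration with $\alpha_n\equiv\alpha$ has $d_n=(\alpha-1)^nd_0$. So the rate $\alpha-1$ cannot be lowered to $\vartheta$, and convergence can fail when $\alpha\ge2$.

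We next keep the printed inequality (3.2) and replace (3.3) instead.

**Theorem 4.2** *Suppose that (3.2) holds and that*

$$1<\alpha<2,\qquad(2-\alpha)(\gamma-r)>s-r. \tag{4.4}$$

*Then all conclusions of Theorem 4.1 hold with $\kappa(\alpha)$ replaced by $\kappa_A(\alpha)$, where, for $t\ge1$,*

$$\kappa_A(t)=\sqrt{D(t)}+\frac{ts}{2\gamma},\qquad D(t)=(t-1)^2-\frac{t(t-1)r}{\gamma}+\frac{t^2s^2}{4\gamma^2}.$$

*Proof* Since $s\ge r$, we have $D(t)\ge0$, and (4.4) implies $\gamma>s$. Apply Lemma 2.2 with $u=x_n-x^*$, $v=T_nx_n-x^*$ and $w=Ax_n-Ax^*$. These satisfy $\langle u,w\rangle\ge r\|u\|^2$ and $\|w\|\le s\|u\|$. We obtain $\|v\|\le(s/\gamma)\|u\|\le\|u\|$ and, for $t\ge1$,

$$\|(1-t)u+tv\|\le\kappa_A(t)\|u\|.$$

For $0\le t<1$, the triangle inequality gives the same bound with $\kappa_A(t):=1-t+ts/\gamma\le1$. Thus (4.2) holds with $\kappa_A$ in place of $\kappa$.

Direct expansion gives

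$$\Big(1-\frac{ts}{2\gamma}\Big)^2-D(t)=\frac t\gamma\big[(2-t)(\gamma-r)-(s-r)\big]. \tag{4.5}$$

Choose $\bar\alpha\in(\alpha,2)$ that still satisfies (4.4). For $t\in[1,\bar\alpha]$, the right side of (4.5) is positive and $ts<2\gamma$, so $\kappa_A(t)<1$. Hence $\kappa_A(\alpha_n)\le1$ for large $n$, and $\kappa_A$ is continuous at $\alpha$ with $\kappa_A(\alpha)<1$. The proof of Theorem 4.1 after (4.2) now applies unchanged. ∎

**Remark 4.2 (Sharpness)** For $\alpha>1$, neither (4.4) nor $\kappa_A(\alpha)$ can be improved in terms of $r,s,\gamma,\alpha$.

Suppose first that $\gamma\ge r$. Regard $\mathbb C$ as a real Hilbert space, and take

$$\eta(x,y)=x-y,\qquad Ax=\zeta x,\qquad\zeta=r+i\sqrt{s^2-r^2},\qquad\rho_n\equiv\rho<r/m.$$

Let $z$ be a point of the circle $|z-\frac{\zeta}{2\gamma}|=\frac s{2\gamma}$ farthest from $(\alpha-1)/\alpha$. Then $|1-\alpha+\alpha z|=\kappa_A(\alpha)$.

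If $z\ne0$, then $\operatorname{Re}(\zeta/z)=\gamma\ge r$, so $Mx=\rho^{-1}(\zeta/z-\zeta)x$ is monotone and $A+\lambda M$ is onto for all $\lambda>0$. If $z=0$, let $M$ be the normal cone operator of $\{0\}$. In both cases $T_nx=zx$, and (3.2) holds with $x^*=0$. The exact iteration with $\alpha_n\equiv\alpha$ satisfies

$$d_n=\kappa_A(\alpha)^nd_0.$$

If (4.4) fails, then $\kappa_A(\alpha)\ge1$, so $x_n\not\to x^*$ for $x_0\ne0$. Indeed, the circle passes through $0$, so $\kappa_A(\alpha)\ge\alpha-1$, which covers $\alpha\ge2$. Identity (4.5) covers failure of the other inequality.

If $\gamma<r$, then (4.4) fails, and the example constructed for $\gamma=r$ still satisfies (3.2) and does not converge to $x^*$.

For $r=s=1$ we have $A=I$ and $\kappa_A=\kappa$. Hence the conditions and rate of Theorem 4.1 are also sharp for $\alpha>1$.

**Remark 4.3** Let $\eta(x,y)=x-y$, and suppose that $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in M(x)$ and $v\in M(y)$, for some real $\mu$. For $p=T_nx$ we have $Ax-Ap\in\rho_nM(p)$, and therefore

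$$\langle Ax-Ax^*,p-x^*\rangle\ge(r+\rho_n\mu)\|p-x^*\|^2 .$$

Taking $\mu=-m$ shows that (3.2) holds automatically with $\gamma=r-\rho m$. For such $\gamma$ it places no restriction on $M$, which explains Example 3.1.

If $\mu>0$, then (3.2) holds with $\gamma=r+\rho_0\mu$. Theorem 4.2 then applies whenever $1<\alpha<2$ and $(2-\alpha)\rho_0\mu>s-r$. If moreover $A=I$, Theorem 4.1 applies with $\gamma=1+\rho_0\mu$ for every $\alpha\in(0,2)$.

## References

1. Lan, HY: On over-relaxed $(A,\eta,m)$-proximal point algorithm frameworks with errors and applications to general variational inclusion problems. J. Inequal. Appl. **2013**, 97 (2013)
2. Verma, RU: A hybrid proximal point algorithm based on the $(A,\eta)$-maximal monotonicity framework. Appl. Math. Lett. **21**, 142–147 (2008)
3. Rockafellar, RT: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
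4. Eckstein, J, Bertsekas, DP: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
5. Tao, M, Yuan, X: On the optimal linear convergence rate of a generalized proximal point algorithm. J. Sci. Comput. **74**, 826–850 (2018)
6. Gu, G, Yang, J: On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems. arXiv:1905.04537 (2019)
7. Bùi, MN, Combettes, PL: Warped proximal iterations for monotone inclusions. J. Math. Anal. Appl. **491**, 124315 (2020)
8. Le, BK, Mordukhovich, BS, Théra, MA: Convergence and stability analysis of a generalized proximal point algorithm and its inexact version. arXiv:2608.01584 (2026)
9. Huang, ZY: A remark on the strong convergence of the over-relaxed proximal point algorithm. Comput. Math. Appl. **60**, 1616–1619 (2010)
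10. Huang, ZY, Noor, MA: On the convergence rate of the over-relaxed proximal point algorithm. Appl. Math. Lett. **25**, 1740–1743 (2012)
11. Lan, HY: Graph-convergent analysis of over-relaxed $(A,\eta,m)$-proximal point iterative methods with errors for general nonlinear operator equations. Fixed Point Theory Appl. **2014**, 161 (2014)
12. Ryu, EK, Hannah, R, Yin, W: Scaled relative graph: nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788 (2019)
13. Briceño-Arias, L, Roldán, F, Taylor, A: Douglas–Rachford algorithm with relaxed resolvents. arXiv:2611.21377 (2026)
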